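# SESAME: Approximating Betweenness Centrality in Dense Graphs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

*SESAME: one word that opens the door for forty at once*

**Abstract.** We present SESAME, an algorithm that approximates the betweenness centrality of all $n$ nodes of a graph within additive error $\varepsilon$, with probability at least $1-\delta$. This is the guarantee of Riondato and Upfal's ABRA, which, like its successors, has worst-case time of order $n^2/\varepsilon^2$ on dense graphs. On every unweighted graph, directed or undirected, SESAME takes time $n^{2+o(1)}\log(2/\delta)$ for all $\varepsilon\ge n^{-1/4}$. The exponent 2 is optimal even for constant $\varepsilon$. We also obtain polynomial savings for smaller $\varepsilon$ and for weighted graphs. The main tool is a deterministic method that performs $n^{1/4}$ of Brandes' dependency computations in almost the worst-case time of one.

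## 1 Introduction

The betweenness centrality (BC) of a node measures the share of shortest paths that pass through it. Brandes' algorithm [1] computes all BC values of an unweighted graph with $n$ nodes and $m$ edges in time $O(nm)$, which is cubic on dense graphs.

Sampling trades accuracy for time. The main theorem of Riondato and Upfal [2] states that their algorithm ABRA-s estimates all values within $\varepsilon$, with probability at least $1-\delta$. It draws at least $\ln(2/\delta)/(2\varepsilon^2)$ samples, and each may require a search of the whole graph. We show that on dense graphs a polynomially small error costs hardly more than reading the input.

**Contributions.**

- We obtain the guarantee of ABRA-s on all unweighted graphs, for $\varepsilon\ge n^{-\kappa}$, in time $n^{\tau(\kappa)+o(1)}\log(2/\delta)$ (Thm. 4), where
$$
\tau(\kappa)=\begin{cases}2&\text{if }0<\kappa\le 1/4,\\[2pt] \frac14\Big(7+6\kappa-\sqrt{(1+2\kappa)^2-2}\Big)&\text{if }1/4\le\kappa\le1.\end{cases}
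$$
The bound holds on a word RAM, whatever the diameter and the number of shortest paths.
- For undirected graphs with polynomially many shortest paths per pair, the exponent 2 extends to $\varepsilon\ge n^{-1/2}$ (Thm. 5).
- For polynomially bounded positive integer weights and $\varepsilon=n^{-\kappa}$, the time is polynomially below $n^2/\varepsilon$ (Thm. 6).
- We show that $\Omega(n^2)$ time is necessary, and that matching our bound implies truly subcubic triangle detection (Thm. 7).

The table gives the worst-case exponent of $n$ on dense unweighted graphs.

| | $\varepsilon=n^{-1/4}$ | $\varepsilon=n^{-1/3}$ | $\varepsilon=n^{-1/2}$ |
|---|---|---|---|
| Sampling algorithms [2–7] | 2.5 | 2.667 | 3 |
| Cost of $1/\varepsilon$ separate searches | 2.25 | 2.334 | 2.5 |
| **Thm. 4** | **2** | **2.030** | **2.147** |
| **Thm. 5** (special case) | **2** | **2** | **2** |

**Outline.** Sect. 2 reviews earlier work and Sect. 3 fixes notation. Sect. 4 presents the algorithm, Sect. 5 extends it to weighted graphs, and Sect. 6 gives the lower bounds. Two proofs appear in the appendices.

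## 2 Related Work

Brandes and Pich [3] sample $O(\varepsilon^{-2}\log(n/\delta))$ sources. Riondato and Kornaropoulos [4] sample paths and replace $n$ by the vertex diameter. ABRA [2] decides when to stop by using Rademacher averages. KADABRA [5], Bavarian [6], and SILVAN [7] add bidirectional searches and sharper variance-dependent bounds. To our knowledge these are the best published algorithms with this guarantee. In the worst case, all of them use order $\varepsilon^{-2}$ samples at a cost of order $m$ each. SESAME shares the work of its searches, so it is faster on dense graphs than even $1/\varepsilon$ separate searches.

The closest algorithmic work concerns multi-source problems. Saha, Xu, and Ye [8] use rectangular matrix multiplication for exact distances in undirected graphs and in DAGs. They, and Kogan and Parter [9], also treat reachability. We need general digraphs, together with path counts and dependencies, whose magnitudes vary exponentially. Solomonik et al. [10] express Brandes' algorithm through matrix products on (length, multiplicity) pairs. We use such pairs too, but their number of products grows with the number of edges on a shortest path.

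Several of our tools are borrowed.

- The estimator applies Hoeffding's decomposition of U-statistics [11]. We use it as a standard tool, and our contribution is the speed at which it is evaluated.
- The decomposition in Lemma 2 follows the overlapping ball growing of Li [12] and of Haeupler, Jiang, and Saranurak [13], developed for negative-weight shortest paths. We prove the version we need.
- Processing edges at frequencies determined by a low-diameter hierarchy appears in Ashvinkumar, Bernstein, and Karczmarz [14].
- Lemma 5 adapts Matoušek's bucketing technique [15].

## 3 Preliminaries

### 3.1 Graphs and Betweenness Centrality

Let $G=(V,E)$ be a digraph on $n$ nodes, with $n$ larger than a suitable constant. An undirected edge is a pair of opposite arcs. Arc lengths $\ell(u,v)$ are integers in $[1,L]$ with $L=n^{O(1)}$, and $G$ is *unweighted* if $L=1$.

Let $d(s,t)$ be the distance from $s$ to $t$, and let $\sigma_{st}$ be the number of shortest paths (SPs), with $\sigma_{ss}=1$. Let $f_w(s,t)$ be the fraction of these SPs that have $w$ as an internal node. It is $0$ if $s=t$ or $d(s,t)=\infty$.

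**Definition 1.** The BC of $w$ is
$$\mathsf b(w)=\frac1{n(n-1)}\sum_{s,t\in V}f_w(s,t).$$
Random values $\tilde{\mathsf b}(w)$ form an *$(\varepsilon,\delta)$-approximation* if, with probability at least $1-\delta$, we have $|\tilde{\mathsf b}(w)-\mathsf b(w)|\le\varepsilon$ for all $w$.

For a probability distribution $\beta$ on $V$, the *dependency* of $s$ on $w$ is
$$\Delta^\beta_s(w)=\sum_t\beta(t)f_w(s,t).$$
The values of $\beta$ are always ratios of $O(\log n)$-bit integers.

We use a word RAM with $O(\log n)$-bit words. The notation $\tilde O$ hides powers of $\log n$. A time of $n^{p+o(1)}$ means $O(n^{p+\zeta})$ for every fixed $\zeta>0$.

### 3.2 Matrix Products

Let $\omega(z)$ be the exponent of multiplying an $N^z\times N$ matrix by an $N\times N$ matrix. It is the same over $\mathbb C$ and $\mathbb Q$. For $N\le n$ and $O(\log n)$-bit integer entries, the product takes time $\tilde O(N^{\omega(z)+\zeta})$ for every fixed $\zeta>0$.

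**Theorem 1** (Uznański [16], extending [17]). *We have $\omega(z)=2$ for $0\le z\le1/2$, and $\omega(z)\le1+z+1/(4z)$ for $z\ge1/2$.*

Only our numerical exponents depend on this result. The older bound $\omega(0.32)=2$ [18] already gives time $n^{2+o(1)}$ for $\varepsilon\ge n^{-0.16}$.

The next theorem is used only in Sect. 5. It combines the subcubic min-plus product of Alman and Vassilevska Williams [19] with the subcubic equivalence between that product and its counting version [20, Thm. 1.5].

**Theorem 2** ([19, 20]). *For every $c$ there is a $\gamma_0\in(0,1)$ with the following property. Given $q\times q$ matrices $X,Y$ with entries in $\{-q^c,\dots,q^c\}\cup\{\infty\}$, one can compute every finite value $\min_u(X_{iu}+Y_{uv})$, and the number of indices $u$ attaining it, in time $O(q^{3-\gamma_0})$ with high probability.*

## 4 Unweighted Graph BC Approximation

SESAME reduces the problem to $\tilde O(1/\varepsilon)$ dependency computations. It rewrites each of them as a sequence of operations on a fixed family of induced subgraphs. It then collects the operations that different sources request on the same subgraph and performs them with a matrix product.

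### 4.1 Algorithm Description and Analysis

Let $\pi$ be the uniform distribution on $V$, and let $\overleftarrow\Delta$ denote dependencies in the reverse graph.

> **Algorithm 1: SESAME**
>
> 1. Set $k=\lceil(8/\varepsilon)\ln(40n^2)\rceil$.
> 2. Draw $s_1,\dots,s_k,t_1,\dots,t_k$ independently from $\pi$. Let $\hat\pi$ be the empirical distribution of $t_1,\dots,t_k$.
> 3. Using Thm. 3 below, evaluate for all $w$
> $$Z(w)=\frac1k\sum_{i=1}^k\Big(\Delta^{\pi}_{s_i}(w)+\overleftarrow\Delta{}^{\pi}_{t_i}(w)-\Delta^{\hat\pi}_{s_i}(w)\Big).$$
> 4. Perform steps 2 and 3 independently $r$ times, where $r$ is the least odd integer with $r\ge6\ln(1/\delta)$. For each $w$, return the median of the values $\frac n{n-1}Z(w)$.

**Lemma 1.** *With probability at least $9/10$, we have $|\frac n{n-1}Z(w)-\mathsf b(w)|\le\varepsilon/2$ for all $w$.*

*Proof.* View $f_w$ as an $n\times n$ matrix, with row means $R_w(s)$, column means $C_w(t)$, and overall mean $\mu_w=\frac{n-1}n\mathsf b(w)$. The matrix
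$$g_w(s,t)=f_w(s,t)-R_w(s)-C_w(t)+\mu_w$$
has zero row and column means. Put $F_w(t)=\frac1k\sum_i g_w(s_i,t)$. Expanding the definitions gives
$$\mu_w-Z(w)=\frac1k\sum_jF_w(t_j).$$

Let $\theta=\sqrt\varepsilon/2$. For fixed $w$ and $t$, the values $g_w(\cdot,t)$ lie in an interval of length 2. Hoeffding's inequality therefore gives $\Pr(|F_w(t)|>\theta)\le2e^{-k\theta^2/2}$.

Now fix sources for which $|F_w(t)|\le\theta$ for all $w$ and $t$. For each $w$, the variables $F_w(t_j)$ are independent, have mean zero, and lie in $[-\theta,\theta]$. Hence $\Pr(|\mu_w-Z(w)|>\theta^2)\le2e^{-k\theta^2/2}$.

The total failure probability is at most $2(n^2+n)e^{-k\varepsilon/8}\le1/10$, and $\frac n{n-1}\theta^2\le\varepsilon/2$. ∎

Separate searches would evaluate $Z$ in time $\tilde O((m+n)/\varepsilon)$. The following theorem, proved in Sects. 4.2–4.4, does better on dense graphs.

**Theorem 3** (batched dependencies). *Fix $\kappa\in(0,1]$. Given an unweighted digraph, a distribution $\beta$, and $\tilde O(n^\kappa)$ sources, one can deterministically compute $\Delta_s^\beta(w)$ within $n^{-3}$, for all these sources $s$ and all nodes $w$, in time $n^{\tau(\kappa)+o(1)}$.*

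**Theorem 4** (correctness and running time). *Fix $\kappa\in(0,1]$. For every unweighted graph, directed or undirected, and all $\varepsilon\in[n^{-\kappa},1)$ and $\delta\in(0,1)$, SESAME returns an $(\varepsilon,\delta)$-approximation in time $n^{\tau(\kappa)+o(1)}\log(2/\delta)$.*

*Proof.* Step 3 applies Thm. 3 three times. The numerical error in $\frac n{n-1}Z(w)$ is at most $6n^{-3}\le\varepsilon/2$. By Lemma 1, each repetition is accurate within $\varepsilon$ at all nodes with probability at least $9/10$. If most repetitions are accurate, so are all the medians. Even with success probability $4/5$ per repetition, Hoeffding's inequality bounds the chance of the opposite event by $e^{-0.18r}\le\delta$. ∎

### 4.2 Dependencies as Closures

This subsection and the next allow general arc lengths.

A *label* is a pair $(a,x)$ consisting of an integer *length* $a\ge0$ and a *mass* $x>0$. There is also an *empty* label $(\infty,0)$. The sum $\oplus$ of two labels is the one with the smaller length. If the lengths agree, the masses are added.

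A *vector* $y$ assigns a label $(a_y(v),x_y(v))$ to each node. Vectors are added coordinatewise, and $y|_K$ is $y$ with the labels outside $K$ made empty. *Relaxing* a set $U\subseteq V$ means computing
$$\mathrm{Rel}_U(y)(v)=\bigoplus_{u\in U:\,(u,v)\in E}\big(a_y(u)+\ell(u,v),\;x_y(u)\big)\qquad\text{for }v\in U.$$

Let $y_0$ be a vector whose finite lengths are at most $nL$. Its *closure* gives each node $v$ the length and mass
$$\lambda(v)=\min_u\big(a_{y_0}(u)+d(u,v)\big),\qquad\sum_{u:\,a_{y_0}(u)+d(u,v)=\lambda(v)}x_{y_0}(u)\,\sigma_{uv}.$$
The label is empty if $\lambda(v)=\infty$.

Two closures yield all dependencies of a source $s$. The first starts from the single label $(0,1)$ at $s$ and returns $(d(s,v),\sigma_{sv})$ for every $v$. The second runs in the reverse graph, starting from the labels
$$\big(nL-d(s,t),\;\beta(t)/\sigma_{st}\big)$$
at the nodes $t$ that are reachable from $s$ and have $\beta(t)>0$.

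Let $w\ne s$ be reachable from $s$. In the second closure, $t$ offers $w$ the length
$$nL-d(s,t)+d(w,t)\ge nL-d(s,w),$$
with equality exactly when $w$ lies on an SP from $s$ to $t$. Let $\psi(w)$ be the final mass at $w$ if its final length is $nL-d(s,w)$, and let $\psi(w)=0$ otherwise. In the equality case, $\sigma_{sw}\sigma_{wt}$ SPs from $s$ to $t$ contain $w$. Separating the term $t=w$ gives
$$\sigma_{sw}\,\psi(w)=\beta(w)+\Delta_s^\beta(w)\le1.\tag{1}$$
If $w=s$ or $w$ is unreachable from $s$, the dependency is zero.

### 4.3 Computing a Closure with Few Relaxations

A *cell* is a pair $(U,h)$, where $U\subseteq V$ and $h$ is a power of two. Sets $K\subseteq P\subseteq U$ form an *out-split* of the cell if every path in $G[U]$ of length at most $h$ that starts in $K$ lies in $P$. They form an *in-split* if the same holds for paths that end in $K$.

Let $h_0$ be the least power of two with $h_0\ge2nL$.

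**Lemma 2.** *In time $\tilde O(n^2)$ one can construct an integer $\Lambda=O(\log^2n)$ and a tree of cells, with root $(V,h_0)$ and total size $\sum|U|=O(n\log n)$, in which each cell $(U,h)$ is one of the following:*

1. *a leaf, with $|U|\le1$ or $h=1$;*
2. *a split cell, with an out-split or in-split $(K,P)$ and children $(U\setminus K,h)$ and $(P,h)$;*
3. *a halving cell, with the single child $(U,h/2)$ and with $d(u,v)\le\Lambda h$ for all $u,v\in U$.*

The proof is in Appendix A. The tree depends only on $G$, so all sources can share it.

Algorithm 2 takes a cell, an interval $I=[a,a+h)$, and a vector $y$. We denote a child cell by its node set.

> **Algorithm 2: Close$(U,I,y)$**
>
> First erase the labels of $y$ that lie outside $U$ or have length outside $I$. Then act according to the type of the cell.
>
> **Leaf.** Return $y$.
>
> **Out-split.**
> - $z_1\leftarrow\mathrm{Close}(U\setminus K,I,y)$.
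> - $z_2\leftarrow\mathrm{Close}\big(P,I,(y\oplus\mathrm{Rel}_U(z_1))|_K\big)$.
> - Return $z_1\oplus z_2$.
>
> **In-split.**
> - $z_1\leftarrow\mathrm{Close}(P,I,y)|_K$.
> - $z_2\leftarrow\mathrm{Close}\big(U\setminus K,I,y\oplus\mathrm{Rel}_U(z_1)\big)$.
> - Return $z_1\oplus z_2$.
>
> **Halving.**
> - If $y$ is empty, return the empty vector.
> - Let $a_0$ be the value of $a$ in the first call to this cell, during the current closure, that had nonempty $y$ after erasing. If $a\ge a_0+(\Lambda+1)h$, return the empty vector.
> - Let $I_1$ and $I_2$ be the lower and upper halves of $I$.
> - On the child, compute $z_1\leftarrow\mathrm{Close}(U,I_1,y)$ and then $z_2\leftarrow\mathrm{Close}\big(U,I_2,y\oplus\mathrm{Rel}_U(z_1)\big)$.
> - Return $z_1\oplus z_2$.

**Lemma 3.** *The call $\mathrm{Close}(V,[0,h_0),y_0)$ returns the closure of $y_0$. It performs $O(\log^2n)$ relaxations at each cell and $\tilde O(n)$ other operations.*

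*Proof.* Call a vector $y$ *sound* if $a_y(v)\ge\lambda(v)$ for all $v$. Its *tight mass* $[y](v)$ is $x_y(v)$ if $a_y(v)=\lambda(v)$, and $0$ otherwise. An arc $(u,v)$ is *tight* if $\lambda(u)+\ell(u,v)=\lambda(v)<\infty$. A path is tight if all its arcs are, and single nodes count as tight paths.

Every arc satisfies $\lambda(v)\le\lambda(u)+\ell(u,v)$. Hence erasing, adding, and relaxing preserve soundness, and all vectors in the execution are sound. For sound vectors and $v\in U$,
$$[y\oplus z]=[y]+[z],\qquad[\mathrm{Rel}_U(y)](v)=\sum_{u\in U:\,(u,v)\text{ tight}}[y](u).\tag{2}$$

Write $U_I=\{v\in U:\lambda(v)\in I\}$. We claim that every call returns a vector $z$ with
$$[z](v)=\sum_{\substack{Q\text{ a tight path in }G[U_I]\\ \text{ending at }v}}[y](\text{first node of }Q).\tag{3}$$
The initial erasure preserves the tight masses on $U_I$ and sets all others to zero. Along a tight path $\lambda$ strictly increases, and a tight path in $G[U_I]$ has length less than $h$. We prove (3) by induction from the leaves, using (2).

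*Leaf.* The graph $G[U_I]$ has no tight arc, so (3) holds.

*Out-split.* The paths that avoid $K$ are counted by $z_1$. Any other path has a first node $v_0$ in $K$. Either it starts at $v_0$, or it reaches $v_0$ by a tight path in $U\setminus K$ followed by one tight arc. The input of the second call counts exactly these prefixes. From $v_0$ onward the path lies in $P$, so $z_2$ counts it once. Conversely, each concatenation counted by $z_2$ is a tight path in $G[U_I]$ that meets $K$.

*In-split.* A path that ends in $K$ lies in $P$, so $z_1$ counts exactly the paths ending in $K$. Any other path either avoids $K$ or decomposes uniquely into a path ending in $K$, one arc, and a path in $U\setminus K$. These are exactly the paths counted by $z_2$.

*Halving.* If $y$ is empty, both sides of (3) vanish. Otherwise, by soundness, the call that defined $a_0$ shows that $\lambda(u)<a_0+h$ for some $u\in U$. Thus $\lambda(v)<a_0+(\Lambda+1)h$ for all $v\in U$. So if the second test returns, then $U_I=\emptyset$ and (3) holds. In the remaining case, $z_1$ counts the paths inside $U_{I_1}$. Every other path lies in $U_{I_2}$ or crosses from $U_{I_1}$ to $U_{I_2}$ exactly once, and $z_2$ counts exactly these.

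At the root, $[0,h_0)$ contains every finite value of $\lambda$. A path $Q$ from $u$ to $v$ satisfies $a_{y_0}(u)+\ell(Q)=\lambda(v)<\infty$ exactly when $a_{y_0}(u)=\lambda(u)<\infty$ and $Q$ is tight. Therefore (3) is the mass of the closure. This mass is positive when $\lambda(v)<\infty$, so the returned length is correct too. When $\lambda(v)=\infty$, soundness forces the empty label.

It remains to count calls. By induction from the root, successive calls to a cell have disjoint, increasing intervals of length $h$. At a halving cell, at most $\Lambda+1$ calls can therefore get past both tests, *however many calls the cell receives*. Its child receives at most $2(\Lambda+1)$ calls. A child of a split cell receives as many calls as its parent. So every cell receives at most $2(\Lambda+1)$ calls. Each call performs at most one relaxation and $\tilde O(|U|+1)$ other operations. ∎

### 4.4 Sharing the Relaxations

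Different sources visit the cells in different orders. We bring their requests together by making them wait longer at larger cells.

**Lemma 4.** *Fix $\kappa\in(0,1]$ and $p\ge2$. Consider a family of nonempty sets $U\subseteq V$ with $\sum|U|=\tilde O(n)$, and $\tilde O(n^\kappa)$ sequential processes. Each process makes $\tilde O(1)$ requests to each set, waits for each answer before continuing, and does $\tilde O(n)$ other work. Suppose that up to $\lceil|U|^\kappa\rceil$ requests to $U$ can be answered together in time $\tilde O(|U|^p)$. Then all processes can be completed in time $\tilde O(n^p)$.*

*Proof.* Simulate a clock. At every tick divisible by $|U|$, answer all requests pending at $U$. Between ticks, advance each process that has received an answer to its next request.

A request to $U$ waits at most $|U|$ ticks, so all processes finish within $T=\tilde O(\sum|U|)=\tilde O(n)$ ticks. The set $U$ is served at most $T/|U|$ times and receives $\tilde O(n^\kappa)$ requests in total. At each service, cut the pending requests into batches of size $\lceil|U|^\kappa\rceil$, with at most one incomplete batch. The total number of batches at $U$ is
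$$\tilde O\big(n/|U|+(n/|U|)^\kappa\big)=\tilde O(n/|U|).$$
Their cost over all sets is $\tilde O(n\sum|U|^{p-1})=\tilde O(n^p)$, because $|U|^{p-1}\le n^{p-2}|U|$. The clock and the other work take time $\tilde O(n^2)$. ∎

Path counts can have $\Theta(n)$ bits. We therefore store masses in floating point, with $O(\log n)$-bit mantissas and exponents. Fast matrix multiplication uses subtraction, so applying it directly to these numbers could destroy the small masses. The next lemma avoids this problem. Put $\xi=n^{-5}$.

**Lemma 5.** *Let $G$ be unweighted, let $N=|U|$, and fix $\zeta>0$. For up to $\lceil N^\kappa\rceil$ vectors $y$, one can compute all $\mathrm{Rel}_U(y)$ in time $\tilde O(N^{\tau(\kappa)+\zeta})$, with exact lengths and with masses correct within a factor $1\pm\xi$.*

*Proof.* Let $g=\lceil N^\gamma\rceil$, where $\gamma\in[0,1]$ is chosen below. For each vector, sort the nodes with nonempty labels by increasing length, breaking ties by *decreasing mass*. Cut the list into at most $g$ consecutive groups of at most $\lceil N/g\rceil$ nodes.

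For a group $\Gamma$ with largest mass $M_\Gamma$, let $q_\Gamma$ be the largest power of two not exceeding $\xi M_\Gamma/(2n)$. Form a row with entry $\lceil x_y(u)/q_\Gamma\rceil$ at each $u\in\Gamma$ and zero elsewhere. The entries at nodes of $\Gamma$ are positive $O(\log n)$-bit integers. Multiply the matrix of all these rows, over all vectors, by the adjacency matrix of $G[U]$. Denote the entries of the exact product by $S(\Gamma,v)$.

Fix $y$ and $v$. We have $S(\Gamma,v)>0$ exactly when $\Gamma$ contains an in-neighbor of $v$. If no group does, the answer is empty. Otherwise, scan the first such group to find the first in-neighbor $u^*$ in the list. The required length is $a_y(u^*)+1$.

The required mass is the total mass of the in-neighbors of $v$ in one segment of the list. This segment runs from $u^*$ to the last node of the same length. Scan the groups containing its two ends directly. For each group $\Gamma$ strictly between them, add $q_\Gamma S(\Gamma,v)$.

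By the sorting rule, these middle groups have $M_\Gamma\le x_y(u^*)$. Their total rounding error is thus at most $N\xi x_y(u^*)/(2n)\le\xi x_y(u^*)/2$, while the true mass is at least $x_y(u^*)$. With sufficiently long mantissas for the additions, the relative error is at most $\xi$.

The matrix product has exponent $\omega(\kappa+\gamma)$. The remaining work is $\tilde O(N^{1+\kappa}(g+N/g))$. Since $\omega(z)\ge1+z$, the overall exponent is
$$\max\{\omega(\kappa+\gamma),\;2+\kappa-\gamma\}.$$
For $\kappa\le1/4$, take $\gamma=\kappa$, and Thm. 1 gives the exponent 2. For $\kappa\ge1/4$, take $\gamma=z-\kappa$ with
$$z=\tfrac14\Big(1+2\kappa+\sqrt{(1+2\kappa)^2-2}\Big).$$
Then $z\ge1/2$ and $\gamma\in[1/4,1/2]$. Moreover $2z+1/(4z)=1+2\kappa$, so
$$1+z+1/(4z)=2+\kappa-\gamma=\tau(\kappa).$$
Thm. 1 again gives the claim. ∎

*Proof of Thm. 3.* Construct the trees of Lemma 2 for $G$ and for its reverse. Compute the first closures of Sect. 4.2 for all sources, and then the second closures. In each phase, treat the closures as processes and their relaxations as requests. Lemmas 3–5 give the time bound.

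Lengths and control flow do not depend on the values of positive masses, so rounding does not affect them. A closure performs $\tilde O(n)$ vector operations. In each one, every output mass is a sum of input masses, computed within a factor $1\pm\xi$. All nonzero masses thus stay between $2^{-\tilde O(n)}$ and $2^{\tilde O(n)}$, and the accumulated error factor is
$$(1\pm\xi)^{\tilde O(n)}=1\pm\tilde O(n^{-4}).$$
A bound of the same form holds for the inputs $\beta(t)/\sigma_{st}$ of the second closure, for its outputs, and for the product in (1). That product is at most 1, so the absolute error in each dependency is at most $n^{-3}$. ∎

### 4.5 Special Cases

Riondato and Upfal single out undirected graphs with unique SPs. For a larger class that contains all such unweighted graphs, the grouping in Lemma 5 is unnecessary.

**Theorem 5.** *Fix $c\ge0$ and $\kappa\in(0,1]$. On undirected unweighted graphs with $\sigma_{uv}\le n^c$ for all $u,v$, an $(\varepsilon,\delta)$-approximation with $\varepsilon\ge n^{-\kappa}$ can be computed in time $n^{\omega(\kappa)+o(1)}\log(2/\delta)$. For $\varepsilon\ge n^{-1/2}$ this is $n^{2+o(1)}\log(2/\delta)$.*

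The proof is in Appendix B.

## 5 Weighted Graph BC Approximation

In the proof of Thm. 4, only Lemma 5 used unit lengths. We now replace that lemma.

**Theorem 6.** *Fix $c\ge0$ and $\kappa\in(0,1]$. There is a $\zeta>0$ such that, on graphs with integer lengths in $[1,n^c]$, an $(\varepsilon,\delta)$-approximation with $\varepsilon\ge n^{-\kappa}$ can be computed in time $O(n^{2+\kappa-\zeta}\log(2/\delta))$.*

*Proof.* Answer requests to cells with $|U|\le\sqrt n$ immediately, by direct computation. Since the total size of the cells is $\tilde O(n)$, this costs $\tilde O(n^{3/2+\kappa})$ in all.

For a larger cell, let $N=|U|$ and $q=\lceil N^\kappa\rceil$. Choose an integer $b=O(\log n)$ that is at least the mantissa length and at least $\log_2(2n/\xi)$. Split each mass into its binary digits, and classify the digits by their exponent modulo $b$. This writes each vector as $y=\bigoplus_{j=0}^{b-1}y_j$, where every nonzero mass of $y_j$ has the form $2^{j+be(u)}$ for an integer $e(u)$. Relaxation distributes over $\oplus$, so it suffices to relax each $y_j$.

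Choose $M=n^{O(1)}$ with all $|e(u)|<M/2$. Give node $u$ the key $Ma_{y_j}(u)-e(u)$, and give arc $(u,v)$ the key $M\ell(u,v)$. Empty labels and missing arcs get the key $\infty$.

The min-plus product of the keys identifies, for each $v$, the least length and the largest $e$ at that length. If $\nu$ nodes attain this minimum, report the mass $\nu2^{j+be}$. Each omitted term of the same length is at most $2^{-b}$ times a retained term. The relative error is therefore at most $n2^{-b}\le\xi/2$, before the final additions.

A batch of $q$ requests reduces to $\tilde O((N/q)^2)$ products of $q\times q$ tiles, whose minima and counts are combined directly. The finite keys are $q^{O(1)}$ in absolute value, because $q\ge n^{\kappa/2}$. By Thm. 2, the batch takes time $\tilde O(N^{2+\kappa(1-\gamma_0)})$.

Lemma 4 now bounds the time of step 3 of Algorithm 1 by
$$\tilde O\big(n^{2+\kappa-\kappa\gamma_0}+n^{3/2+\kappa}\big).$$
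Repeating each tile product $O(\log n)$ times and taking majorities makes all of them correct with probability at least $9/10$. Each repetition in Algorithm 1 then succeeds with probability at least $4/5$, which suffices in the proof of Thm. 4. ∎

## 6 Lower Bounds

The first part of the next theorem shows that the exponent 2 is optimal. The second explains our use of fast matrix multiplication, since it ties the problem to truly subcubic triangle detection. Its reduction is in the style of Abboud, Grandoni, and Vassilevska Williams [21].

**Theorem 7.**

1. *Computing a $(1/5,1/3)$-approximation requires $\Omega(n^2)$ probes of the adjacency matrix, even on undirected graphs with unique SPs.*
2. *Fix $\kappa\in(0,1]$ and $\zeta\in(0,1/2]$. Suppose that an $(\varepsilon,1/3)$-approximation with $\varepsilon=n^{-\kappa}$ can be computed on unweighted digraphs in time $O(n^2\varepsilon^{-1/2+\zeta})$. Then triangles in $N$-node graphs can be detected in randomized time $\tilde O(N^{3-\kappa\zeta})$.*

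*Proof.* (1) In two disjoint cliques of size $n/2$, all BC values are zero. Adding one edge between the cliques gives its endpoints BC $(n-2)/(2(n-1))$, which exceeds $2/5$ for $n\ge8$. An approximation thus detects a single marked position among $n^2/4$, and this takes $\Omega(n^2)$ probes.

(2) Let $H$ have $N$ nodes, let $X$ be a set of $q$ of them, and put $r=\lceil N/q\rceil$. Take two copies $u_1,u_2$ of every node $u$, with an arc $u_1\to v_2$ whenever $uv$ is an edge of $H$. For each $x\in X$, add:

- a new path $x^-\to p_x\to w_x\to p'_x\to x^+$;
- arcs $x^-\to u_1$ and $u_2\to x^+$ for every neighbor $u$ of $x$;
- $r$ new nodes with an arc to $x^-$, and $r$ new nodes with an arc from $x^+$.

This digraph has $n=\Theta(N)$ nodes. If $x$ lies on no triangle, the new path is the only route from $x^-$ to $x^+$, so $n(n-1)\mathsf b(w_x)\ge r^2$. Otherwise $d(x^-,x^+)=3$. Every SP through $w_x$ then starts at $p_x$ or ends at $p'_x$, so $n(n-1)\mathsf b(w_x)\le2(r+2)$.

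For $r\ge6$, an error of at most $r^2/(5n^2)=\Theta(q^{-2})$ distinguishes the two cases. Take $q$ to be a sufficiently small constant times $N^{\kappa/2}$, and cover the nodes of $H$ by $\lceil N/q\rceil$ sets $X$. With $O(\log N)$ repetitions per set, the total time is $\tilde O((N/q)N^2q^{1-2\zeta})=\tilde O(N^{3-\kappa\zeta})$. ∎

## 7 Conclusions

SESAME provides the guarantee of ABRA in almost optimal time on dense unweighted graphs, for every error down to $n^{-1/4}$. The result is asymptotic. It relies on fast matrix multiplication, and we make no claim about practical speed. Sharing the searches beats running them separately only when $m$ is polynomially larger than $n^{\tau(\kappa)-\kappa}$, which is $n^{7/4}$ at $\kappa=1/4$. We have not shown that the threshold $n^{-1/4}$ is best possible, nor obtained similar savings for sparser graphs.

## References

[1] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociol.*, 2001.

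[2] M. Riondato and E. Upfal. ABRA: Approximating betweenness centrality in static and dynamic graphs with Rademacher averages. arXiv:1602.05866.

[3] U. Brandes and C. Pich. Centrality estimation in large networks. *Int. J. Bifurcation and Chaos*, 2007.

[4] M. Riondato and E. M. Kornaropoulos. Fast approximation of betweenness centrality through sampling. *Data Min. Knowl. Discov.* 30(2).

[5] M. Borassi and E. Natale. KADABRA is an adaptive algorithm for betweenness via random approximation. arXiv:1604.08553.

[6] C. Cousins, C. Wohlgemuth, and M. Riondato. Bavarian: Betweenness centrality approximation with variance-aware Rademacher averages. *ACM TKDD*, 2023.

[7] L. Pellegrina and F. Vandin. SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462.

[8] B. Saha, Y. Xu, and C. Ye. Almost optimal multiple source shortest paths and reachability. arXiv:2606.26554.

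[9] S. Kogan and M. Parter. Multi-source reachability in near-optimal time. arXiv:2606.25612.

[10] E. Solomonik, M. Besta, F. Vella, and T. Hoefler. Scaling betweenness centrality using communication-efficient sparse matrix multiplication. arXiv:1609.07008.

[11] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[12] J. Li. Deterministic padded decompositions and negative-weight shortest paths. Preprint, 2025.

[13] B. Haeupler, Y. Jiang, and T. Saranurak. Deterministic negative-weight shortest paths in nearly linear time via path covers. Preprint, 2025.

[14] V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. arXiv:2410.17179.

[15] J. Matoušek. Computing dominances in $E^n$. *Inf. Process. Lett.*, 1991.

[16] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

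[17] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[18] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.

[19] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[20] T. M. Chan, V. Vassilevska Williams, and Y. Xu. Fredman's trick meets dominance product. arXiv:2303.14572.

[21] A. Abboud, F. Grandoni, and V. Vassilevska Williams. Subcubic equivalences between graph centrality problems, APSP and diameter. *SODA*, 2015.

[22] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

## Appendix A: The Tree of Cells

*Proof of Lemma 2.* Set
$$H=\lceil\log_{8/7}(nh_0)\rceil,\qquad\eta=\frac1{3H},\qquad\rho=1+\lceil\log_{1+\eta}n\rceil,\qquad\Lambda=4\rho.$$
We describe one *round*, which expands a cell $(U,h)$ with $N=|U|\ge2$ and $h\ge2$.

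Maintain an out-split $(K,P)$ and an in-split $(K',P')$, both initially empty, with $|P\setminus K|\le\eta|K|$ and $|P'\setminus K'|\le\eta|K'|$. While $|K|<N/8$ and $|K'|<N/8$, pick $x\in U\setminus(K\cup K')$ and proceed as follows.

Let $B_i$ be the set of nodes at distance at most $ih$ from $x$ in $G[U\setminus K]$. Take the least $i\ge0$ with $|B_{i+1}|\le(1+\eta)|B_i|$. Then $i+1\le\rho$. Define $B'_{i'}$ and $B'_{i'+1}$ in the same way, using distances to $x$ in $G[U\setminus K']$.

If both $B_{i+1}$ and $B'_{i'+1}$ have more than $N/2$ nodes, stop and call $x$ *central*. Otherwise use the smaller of the two. If it is $B_{i+1}$, add $B_i$ to $K$ and $B_{i+1}$ to $P$. The other case is symmetric.

The size invariant is preserved because $B_i$ is disjoint from the old $K$. The split property is preserved too. A path of length at most $h$ from $B_i$ stays in $B_{i+1}$ until it enters the old $K$, and from then on it stays in the old $P$.

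*Case 1: no central node is found.* By symmetry, assume that the loop ends with $N/8\le|K|\le5N/8$. Split the cell by $(K,P)$. Both children have at most $7N/8$ nodes, since $\eta\le1/3$. Their sizes sum to at most $(1+\eta)N$.

*Case 2: $x$ is central.* Discard the two splits. Let $C_j$ be the set of nodes at distance at most $jh$ from $x$ in $G[U]$, so that $|C_\rho|>N/2$. Take the least $j\ge\rho$ with $|C_{j+1}|\le(1+\eta)|C_j|$. Then $j+1\le2\rho$, and $(K,P)=(C_j,C_{j+1})$ is an out-split. Construct an in-split $(K',P')$ symmetrically.

Split $(U,h)$ by $(K,P)$. Then split its child $(P,h)$ by $(P\cap K',P\cap P')$, which is an in-split of that child. Any two nodes of $P\cap P'$ are joined through $x$ by a walk of length at most $4\rho h$, so we may make $(P\cap P',h)$ a halving cell. The round leaves three cells to expand:
$$(U\setminus K,h),\qquad(P\setminus K',h),\qquad(P\cap P',h/2).$$
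The first two have fewer than $N/2$ nodes. The three sizes sum to at most $N+|P\setminus K|+|P'\setminus K'|\le(1+2\eta)N$.

*Size.* In both cases, each cell left by the round has a product $|U|\cdot h$ at most $7/8$ of the original one. There are thus at most $H$ generations of rounds. The cells left by any generation have total size at most $(1+2\eta)^Hn\le2n$. Each round creates at most three internal cells, each of size at most $N$. Hence the tree has total size $O(nH)=O(n\log n)$.

*Time.* Grow the two balls with Dijkstra's algorithm on arrays, at cost $O(N)$ per settled node. Alternate between the two searches one node at a time, and stop when the first one finishes. An iteration that adds $B_i$ to $K$ then costs $O(N|B_{i+1}|)=O(N|B_i|)$, and likewise for $K'$. These costs sum to $O(N^2)$. Detecting and handling a central node takes another $O(N^2)$ time. The total over all rounds is $O(\sum|U|^2)=\tilde O(n^2)$. ∎

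## Appendix B: Special Cases

*Proof of Thm. 5.* We first partition the edges by Awerbuch's ball growing [22]. Work in rounds on the graph of unassigned edges. Grow a breadth-first ball $U$ until it has at least as many internal edges as edges leaving it. Assign its internal edges to a class $E_U$, and delete its nodes for the rest of the round. Repeat until no node remains.

Each growth step more than doubles the number of internal edges, so every ball has radius $O(\log n)$. Each round assigns at least half of the remaining edges. In time $\tilde O(n^2)$ we therefore obtain a partition of $E$ in which every node belongs to $O(\log n)$ balls.

From each source $s$, run Brandes' two passes over the breadth-first levels $V_0,V_1,\dots$. The forward pass sums the values $\sigma_{su}$, $u\in V_i$, over the neighbors of each node. The unvisited nodes with positive sums form $V_{i+1}$, and these sums are their path counts. The backward pass computes the quantity $\psi$ of (1) from
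$$\psi(u)=\frac{\beta(u)}{\sigma_{su}}+\sum_{v\in V_i:\,uv\in E}\psi(v)\qquad\text{for }u\in V_{i-1}.$$

In either pass, level $V_i$ makes one request to each ball $U$ that it meets. The request multiplies a vector supported on $V_i\cap U$ by the adjacency matrix of $E_U$. A ball has diameter $O(\log n)$ in $G$, so it meets only $O(\log n)$ levels. The other work is $\tilde O(n)$ per source.

The path counts are $O(\log n)$-bit integers. Every nonzero value of $\psi$ lies in $[n^{-O(1)},1]$, so an $O(\log n)$-bit fixed-point number represents it with relative error at most $\xi$. Over at most $n$ levels, the relative error accumulates to $O(n\xi)$.

A batch of $\lceil|U|^\kappa\rceil$ requests is thus a single integer matrix product. Lemma 4, with $p$ arbitrarily close to $\omega(\kappa)$, gives Thm. 3 for these graphs with $\omega(\kappa)$ in place of $\tau(\kappa)$. The proof of Thm. 4 then applies unchanged. ∎
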